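# Matrix Multiplicative Weights in Two-Player Quantum Common-Interest Games: Generic Convergence to Pure Equilibria and Approximate Simulation of Arbitrary Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a quantum common-interest game (CIG), two players choose density matrices and receive the same bilinear payoff. Its Nash equilibria are the KKT points of an instance of the Best Separable State (BSS) problem. We study whether players reach these equilibria using the matrix multiplicative weights update (MMWU) with a constant step size.

For almost every game and almost every initialization, we prove that the last iterate converges to a rank-one Nash equilibrium that is a strict local maximizer of the BSS problem. This holds for every step size under alternating updates, and for small step sizes under simultaneous updates.

The restriction to almost every game is necessary. With one additional qubit per player, any two-player quantum game embeds into a CIG in which simultaneous MMWU, started near the maximally mixed state, approximately simulates learning in the original game. From this we obtain a five-qubit CIG in which the exploitability of simultaneous MMWU is eventually bounded away from zero, for every step size in $(0,1]$ and an open set of initializations. A similar embedding shows that best response dynamics need not converge to a point.

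## 1 Introduction

Games with aligned interests are the main setting in which learning leads to equilibrium. The shared payoff increases along natural dynamics, and in classical games this has strong consequences. Kleinberg, Piliouras and Tardos [9] showed that multiplicative updates select *pure* Nash equilibria in almost all congestion games, a far sharper prediction than regret bounds provide.

Lin, Piliouras, Sim and Varvitsiotis [10] began the corresponding study for quantum players. In their quantum CIGs, Alice and Bob choose density matrices $\rho$ and $\sigma$, and both receive $u(\rho,\sigma)=\operatorname{Tr}(R(\rho\otimes\sigma))$. They proved that the Nash equilibria are the KKT points of

$$\max\{\operatorname{Tr}(R(\rho\otimes\sigma)):\ \rho,\sigma\text{ density matrices}\},\tag{BSS}$$

and that best response dynamics approach the set of equilibria. They also introduced a linear multiplicative update, found experimentally that it can stop away from equilibrium, and asked when it reaches rank-one states. The standard exponential update, MMWU, escaped their bad examples in experiments. They left this observation to future work.

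The obstacle is that every rank-one profile is a rest point of multiplicative updates. Classical pure profiles are finite in number, whereas these rest points form a continuum even in a generic game. An increasing utility therefore does not identify the limit.

**Contributions.** We analyze MMWU for two players with exact payoff feedback. Call a step size $\eta>0$ *admissible* if the players alternate, or if they update simultaneously and $\eta\|R\|<1$.

1. **Generic convergence (Theorem 5.4).** Fix a game outside a Lebesgue-null set and an admissible step size. Every trajectory converges in mean to a single Nash equilibrium. From almost every initialization, the last iterate converges at a polynomial rate to a rank-one equilibrium that is a strict local maximizer of (BSS).
2. **Simulation of arbitrary games (Theorems 4.1 and 6.1).** Any two-player quantum game embeds into a CIG with one more qubit per player. From suitable initializations, the original registers follow best response dynamics or simultaneous MMWU in the original game, with arbitrarily small relative error in the payoffs.
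3. **Non-convergence (Theorem 6.2).** In a fixed CIG on $\mathbb C^8\otimes\mathbb C^4$, no limit point of simultaneous MMWU is a Nash equilibrium. This holds for every $\eta\in(0,1]$ and every initialization near the maximally mixed state.

For admissible step sizes, the time averages approach the set of equilibria in every game (Theorem 5.2). The failure in the third result is thus specific to day-to-day play.

Section 2 gives background and Section 3 identifies the generic games. Section 4 introduces the embedding through best response dynamics. Sections 5 and 6 contain the positive and negative results for MMWU.

## 2 Background and Related Work on Learning in Games

### 2.1 Learning dynamics in classical games

Pointwise convergence of replicator dynamics with a quadratic potential goes back to Losert and Akin [12]. Generic selection of pure equilibria is due to [9]. Panageas, Piliouras and Wang [17] proved avoidance of saddle points for multiplicative updates. Simultaneous exponential updates with large steps can be chaotic [16]. Hofbauer, Sorin and Viossat [6] related time averages of replicator dynamics to best response dynamics, and that viewpoint guides our analysis.

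Anagnostides, Panageas, Patris and Sandholm proved that follow-the-regularized-leader can be exponentially slow in potential games [1], and can fail to converge for smooth nonconvex objectives [2]. The objective in our counterexample is bilinear. Andrade, Frongillo and Piliouras [3] embedded complicated dynamics into general matrix games. Our host game has identical payoffs.

### 2.2 Learning dynamics in quantum games

MMWU was developed for online learning and semidefinite programming [4, 19]. In quantum zero-sum games, its time averages approximate equilibria [8], while its continuous-time version can be recurrent [7]. In general games, its averages approximate coarse correlated equilibria [11]. Polynomially slow convergence to a rank-one equilibrium occurs for an optimistic variant in zero-sum games [18].

The closest convergence results are those of Lotidis, Mertikopoulos and Bambos [13]. In continuous time, they show that limits of interior trajectories are equilibria, that only pure equilibria can be stable and attracting, and that variationally stable pure equilibria attract nearby trajectories. Local convergence with bandit feedback appears in [14]. Our positive theorem is global: it assumes neither that the trajectory converges nor that it starts near an equilibrium.

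To exclude mixed limits, we adapt the method of monotone indefinite quadratic forms from smooth ergodic theory; see Wojtkowski [20].

### 2.3 Quantum preliminaries

All registers have finite dimension at least two. We write $\langle G,H\rangle=\operatorname{Tr}(G^\dagger H)$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Frobenius norms. A scalar added to a matrix denotes a multiple of the identity.

For a $d\times d$ Hermitian matrix $S$, set

$$F(S)=\log\operatorname{Tr}e^S,\qquad \Gamma(S)=\nabla F(S)=e^S/\operatorname{Tr}e^S.$$

With $\operatorname{Ent}$ the von Neumann entropy, the relative entropy satisfies

$$D(\omega\|\Gamma(S))=F(S)-\langle\omega,S\rangle-\operatorname{Ent}(\omega)\ge0.\tag{1}$$

It is therefore 2-Lipschitz in $S$, and

$$\langle\omega,S\rangle\ge\lambda_{\max}(S)-\log d-D(\omega\|\Gamma(S)).\tag{2}$$

The derivative of $\Gamma$ at $S$ is $K_{\Gamma(S)}$, where

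$$K_\rho(G)=\int_0^1\rho^sG\rho^{1-s}\,ds-\langle\rho,G\rangle\rho.$$

This expression is continuous in $\rho$ on all density matrices, including singular ones. Finally, let $\operatorname{Var}_\rho(G)=\|(G-\langle\rho,G\rangle)\rho^{1/2}\|_2^2$.

**Lemma 2.1.** *Let $\rho=\Gamma(S)$. For Hermitian $G$ and $S'$,*

$$\frac{\operatorname{Var}_\rho(G)}{1+\|S\|}\le\langle G,K_\rho G\rangle\le\|G\|^2,\tag{3}$$

$$\|(S'-\lambda_{\max}(S'))\rho^{1/2}\|_2\le\sqrt d+2\|S-S'\|.\tag{4}$$

*Proof.* Let $s_i$ and $p_i$ be the eigenvalues of $S$ and $\rho$. For (3), we may assume $\langle\rho,G\rangle=0$. In the eigenbasis,

$$\langle G,K_\rho G\rangle=\sum_{i,j}|G_{ij}|^2\,\frac{p_i+p_j}{2}\,\frac{\tanh y_{ij}}{y_{ij}},\qquad y_{ij}=\frac{|s_i-s_j|}{2}\le\|S\|.$$

Without the last factor, the sum is the variance. That factor lies in $[1/(1+y_{ij}),1]$, which proves (3).

For (4), put $y_i=\lambda_{\max}(S)-s_i$. Then $\sum_ip_iy_i^2\le\sum_ie^{-y_i}y_i^2\le d$. This proves the case $S'=S$, and the triangle inequality gives the rest. ∎

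We call any average $K$ of operators $K_{\Gamma(S)}$ a *response operator*. It is positive semidefinite, and by (3) and duality,

$$\|K^{1/2}G\|_2\le\|G\|,\qquad\|K^{1/2}G\|_1\le\|G\|_2.\tag{5}$$

Averaging along a segment gives $\Gamma(S')-\Gamma(S)=K(S'-S)$ for a response operator $K$. In particular, $\|\Gamma(S')-\Gamma(S)\|_1\le\|S'-S\|$.

## 3 Quantum Common-Interest Games and Their Stationary Profiles

For a Hermitian operator $R$ on $\mathcal A\otimes\mathcal B$, let $\Phi_R(\sigma)=\operatorname{Tr}_{\mathcal B}(R(I\otimes\sigma))$. We abbreviate this to $\Phi$, so that $u(\rho,\sigma)=\langle\rho,\Phi(\sigma)\rangle$. We do not require $R\succ0$, since adding a scalar changes neither the equilibria nor the play. A general two-player game is a pair $(U,V)$ of payoff operators for Alice and Bob.

The *exploitability* of a profile $x=(\rho,\sigma)$ is

$$\tfrac12\big(\lambda_{\max}(\Phi(\sigma))+\lambda_{\max}(\Phi^\dagger(\rho))\big)-u(x).$$

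It vanishes exactly at Nash equilibria. We also use a weaker notion. Put

$$\operatorname{var}(x)=\operatorname{Var}_\rho(\Phi(\sigma))+\operatorname{Var}_\sigma(\Phi^\dagger(\rho)).$$

We call $x$ *stationary* if $\operatorname{var}(x)=0$. Equivalently, $\Phi(\sigma)\rho=u(x)\rho$ and $\Phi^\dagger(\rho)\sigma=u(x)\sigma$.

A game is *regular* if the following two conditions hold.

- **(R1)** Distinct stationary profiles have distinct utilities.
- **(R2)** At every rank-one stationary profile $x$, the number $u(x)$ is a simple eigenvalue of both $\Phi(\sigma)$ and $\Phi^\dagger(\rho)$. Moreover, the Hessian of $u$ on the manifold of rank-one profiles is nonsingular at $x$.

**Theorem 3.1.** *In any fixed dimensions, Lebesgue-almost every Hermitian $R$ is regular.*

*Proof.* Profiles with a prescribed pair of ranks form a smooth manifold. Tangent vectors in the $\rho$ component are traceless matrices $C\rho+\rho C^\dagger$. Hence a stationary profile is a critical point of $u$ on its manifold.

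Take two such manifolds, possibly equal, and consider pairs $x\ne x'$ of their points. The map

$$(R,x,x')\mapsto\langle R,\rho\otimes\sigma-\rho'\otimes\sigma'\rangle$$

has nonzero derivative in $R$. By parametric Sard, zero is a regular value of $(x,x')\mapsto u(x)-u(x')$ for almost every $R$. Two stationary profiles of equal utility would contradict this. There are finitely many choices of ranks, so (R1) holds almost everywhere.

Let $\mathcal M$ be the manifold of rank-one profiles. A point $x\in\mathcal M$ is stationary exactly when it is critical on $\mathcal M$. This imposes $\dim\mathcal M$ independent linear conditions on $R$, because $x\mapsto\rho\otimes\sigma$ is an immersion. The pairs $(R,x)$ satisfying these conditions therefore form a vector bundle over $\mathcal M$ with the same dimension as the space of games.

In each fiber, (R2) fails only where a product of three determinants vanishes. This polynomial is nonzero at $R=\rho\otimes\sigma$. The bad pairs thus form a null set, and so does their image under the smooth projection $(R,x)\mapsto R$. ∎

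## 4 Best Response Dynamics

We first show how a common payoff can carry two different incentives. Give each player an additional qubit, called the *clock*, with observables $N=|1\rangle\langle1|$ and Pauli $X$. We arrange for both clocks to relax toward $|0\rangle$, so that a player's present excitation is much smaller than the opponent's past excitation. A payoff term weighted by Bob's excitation then steers Alice much more than it steers Bob.

For a state $\rho$ of Alice's clock and register, put $\psi_j=(\langle j|\otimes I)\rho^{1/2}$ and

$$w=\psi_0\psi_0^\dagger+\psi_1\psi_1^\dagger,\qquad\nu=\psi_1\psi_1^\dagger,\qquad n=\operatorname{Tr}\nu,\qquad\xi=2\operatorname{Re}\langle\psi_0,\psi_1\rangle.$$

Thus $w$ is the register's marginal, $n=\langle N\rangle$ and $\xi=\langle X\rangle$. Here and in Section 6, primes denote Bob's quantities. Constants in $O(\cdot)$ depend only on $U,V$ and the dimensions.

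**Theorem 4.1.** *Let $(U,V)$ be a two-player quantum game and $\delta>0$. For sufficiently small $\kappa>0$, consider the CIG*

$$R=-N_A-N_B+\kappa(X_AX_B+N_BU+N_AV),$$

*where subscripts identify the clocks. Start alternating best response dynamics from Bob's state $|+\rangle\langle+|\otimes w'_0$, for any $w'_0$. Under any tie-breaking, each new register marginal is a $\delta$-best response in $(U,V)$ to the opponent's latest register marginal.*

*Proof.* We maintain the invariant that the last mover, say Bob, has $\xi'\ne0$ and $\nu'=n'(w'+O(\kappa))$. It holds initially. Up to a scalar, Alice faces the operator

$$-N+\kappa\big(\xi'X+\Phi_U(\nu')+N\otimes\Phi_V(w')\big),$$

whose top eigenvalue is $\Lambda=O(\kappa)$. Any best response is supported on its top eigenspace, so

$$\big(1+\Lambda-\kappa\Phi_U(\nu')-\kappa\Phi_V(w')\big)\psi_1=\kappa\xi'\psi_0.$$

Hence $\psi_1=\kappa\xi'(\psi_0+O(\kappa))$. This gives the invariant for Alice, with constants independent of the round. It also gives $n=O(\kappa^2n')$, since $\xi'^2\le4n'$.

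Alice could keep her clock marginal and prepare any register state $\tilde w$ independently. Her optimality implies

$$\langle\tilde w-w,\Phi_U(\nu')\rangle\le2\|V\|n.$$

Dividing by $n'>0$ shows that $w$ is an $O(\kappa)$-best response to $w'$. Bob's move is symmetric. ∎

For example, take $U=-V=Z\otimes Z$ with Pauli $Z$, together with $\delta=1/10$ and $w'_0=|0\rangle\langle0|$. By induction, the registers have $|\langle Z\rangle|\ge1/2$, Alice copies Bob's sign, and Bob reverses Alice's. The iterates therefore do not converge. Convergence to the *set* of equilibria, proved in [10], cannot be strengthened to convergence to a point.

## 5 Matrix Multiplicative Weights Update

The players keep Hermitian *scores* $S_t=(S_t^A,S_t^B)$ and play $x_t=(\rho_t,\sigma_t)=(\Gamma(S_t^A),\Gamma(S_t^B))$. The scores evolve by

$$S_{t+1}^A=S_t^A+\eta\Phi(\sigma_t),\qquad S_{t+1}^B=S_t^B+\eta\Phi^\dagger(\rho_{t+\iota}).\tag{MMWU}$$

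Here $\iota=0$ gives simultaneous updates and $\iota=1$ gives alternating updates. The choice $S_0=0$ is the maximally mixed initialization. Throughout this section, $\eta$ is admissible.

### 5.1 General properties of MMWU

On pairs $v=(v_A,v_B)$ of Hermitian matrices, define the self-adjoint map $Jv=(\Phi v_B,\Phi^\dagger v_A)$. The utility extends to the indefinite quadratic form $u(v)=\frac12\langle v,Jv\rangle$. The next lemma will show that this form increases both along play and along differences of cumulative play.

**Lemma 5.1.** *Let $K=K_A\oplus K_B$, where $K_A,K_B$ are response operators. Obtain $v^+$ from $v$ by*

$$v_A\leftarrow v_A+\eta K_A\Phi v_B,\qquad v_B\leftarrow v_B+\eta K_B\Phi^\dagger v_A,$$

*simultaneously if $\iota=0$ and in either order if $\iota=1$. There is $c>0$, depending only on $\eta$ and $\|R\|$, such that*

$$u(v^+)\ge u(v)+c\|K^{1/2}Jv\|_2^2.$$

*Proof.* Write $K^{1/2}Jv=(p,q)$ and $M=K_B^{1/2}\Phi^\dagger K_A^{1/2}$. By (5), $M$ has norm at most $\|R\|$ as a map between Frobenius spaces.

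The simultaneous gain is $\eta(\|p\|_2^2+\|q\|_2^2+\eta\langle q,Mp\rangle)$. If Alice goes first, the gain is $\eta(\|p\|_2^2+\|q+\eta Mp\|_2^2)$, and the other order is symmetric. By admissibility, each is at least a constant times $\|p\|_2^2+\|q\|_2^2$. ∎

**Theorem 5.2.** *For every game, admissible step size and initial score, $u(x_t)$ is nondecreasing and*

$$\frac1t\sum_{s<t}\operatorname{var}(x_s)^2\to0.$$

*Moreover, the exploitability of $\bar x_t=\frac1t\sum_{s<t}x_s$ tends to zero.*

*Proof.* Apply Lemma 5.1 to $v=x_t$, with $K$ averaged over the segment from $S_t$ to $S_{t+1}$. Then $v^+=x_{t+1}$. Hence $u(x_t)$ increases to a limit $u_\infty$, and the quantities $\|K^{1/2}Jx_t\|_2^2$ are summable. It follows that $x_{t+1}-x_t\to0$.

Consider the total variance of the two components of $Jx_t$ in the Gibbs states along this segment. As a function on $[0,1]$, it is nonnegative and starts at $\operatorname{var}(x_t)$. It is also bounded and Lipschitz, uniformly in $t$. Its integral is therefore at least a constant times $\operatorname{var}(x_t)^2$. The scores are $O(t)$, so (3) yields

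$$\sum_{t\ge1}\frac{\operatorname{var}(x_t)^2}{t}<\infty.$$

Kronecker's lemma gives the displayed limit.

Next, $F(S_{t+1}^A)-F(S_t^A)=\eta u_\infty+o(1)$. The numbers $F(S)$, $\lambda_{\max}(S)$ and $\langle\Gamma(S),S\rangle$ differ by at most $\log d$. Consequently, both $\lambda_{\max}(\Phi(\bar\sigma_t))$ and $\langle\rho_t,\Phi(\bar\sigma_t)\rangle$ tend to $u_\infty$. The same holds for Bob. Thus

$$u((t+1)\bar x_{t+1})-u(t\bar x_t)=t\langle x_t,J\bar x_t\rangle+u(x_t)=2tu_\infty+o(t).$$

Summing gives $u(\bar x_t)\to u_\infty$, which proves the last claim. ∎

The next theorem bounds how strongly the players can keep reacting to each other. Define

$$\mu_t=\big\|K_{\sigma_t}^{1/2}\Phi^\dagger K_{\rho_{t+\iota}}^{1/2}\big\|,$$

the norm of a map between Frobenius spaces.

**Theorem 5.3.** *For every game and admissible step size, almost every $S_0$ satisfies $\sum_{s<t}\mu_s=O(\log t)$.*

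*Proof.* We may assume $R\ne0$. Let $E$ be the span of the eigenvectors of $J$ with positive eigenvalues. Let $p=\dim E$ and let $\pi$ be the orthogonal projection onto $E$. Note that $u(\pi v)\ge u(v)$ for all $v$.

Fix a score $S^\circ$ and consider $S_0=S^\circ+Jz$ for $z\in E$. Then $S_t=S^\circ+JZ_t(z)$, where

$$Z_0(z)=z,\qquad Z_{t+1}=Z_t+\eta(\rho_{t+\iota},\sigma_t).$$

A difference $Z_t(z)-Z_t(z')$ evolves as in Lemma 5.1, with Bob first in the alternating case. For $z\ne z'$, this gives

$$u\big(\pi Z_t(z)-\pi Z_t(z')\big)\ge u(z-z')>0.$$

Therefore $\pi Z_t:E\to E$ is injective.

Tangent vectors evolve in the same way, with $K=K_{\rho_{t+\iota}}\oplus K_{\sigma_t}$. Hence the forms $q_t=u\circ DZ_t(z)$ on $E$ are positive definite and nondecreasing. The space $E_t=DZ_t(z)E$ has the largest possible dimension of a positive subspace for $u$. It follows that $u\le0$ on its $J$-orthogonal complement.

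Suppose $\mu_t>0$. It is the top eigenvalue of $K^{1/2}JK^{1/2}$; let $y$ be a unit eigenvector. Let $v$ be the $J$-orthogonal projection of $K^{1/2}y$ onto $E_t$. Then $2u(v)\ge2u(K^{1/2}y)=\mu_t$, and

$$\|K^{1/2}Jv\|_2\ge\langle K^{1/2}y,Jv\rangle=2u(v).$$

Lemma 5.1 now gives $u(v^+)\ge(1+c\mu_t)u(v)$. Since $q_{t+1}\ge q_t$ in every direction, we obtain $\det q_{t+1}\ge(1+c\mu_t)\det q_t$. This is also true when $\mu_t=0$. Using $u\circ\pi\ge u$ once more,

$$|\det D(\pi Z_t)(z)|^2\ge\prod_{s<t}(1+c\mu_s).$$

For a ball $B\subset E$, the image $\pi Z_t(B)$ has diameter $O(t)$. Injectivity and change of variables imply

$$\int_B\prod_{s<t}(1+c\mu_s)^{1/2}\,dz=O(t^p).$$

Multiplying by $t^{-p-2}$ and summing over $t$ shows that the product grows at most polynomially for almost every $z$. As $\mu_s\le\|R\|$, taking logarithms gives the claim for these $z$. Finally, $JE=E$ and $S^\circ$ was arbitrary, so Fubini's theorem completes the proof. ∎

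### 5.2 Learning in regular quantum CIGs

We can now prove the main convergence theorem. Near a mixed equilibrium of a regular game, $\mu_t$ turns out to be at least of order $t^{-1/2}$, which is too large for Theorem 5.3.

**Theorem 5.4.** *Let $R$ be regular and let $\eta$ be admissible.*

1. *For every $S_0$, there is a Nash equilibrium $x^*$ such that $\frac1t\sum_{s<t}\|x_s-x^*\|_2\to0$. If both states of $x^*$ have rank one, then $x_t\to x^*$.*
2. *For almost every $S_0$, both states of $x^*$ have rank one, $x^*$ is a strict local maximizer of (BSS), and $\|x_t-x^*\|_2=O(t^{-\gamma})$ for some $\gamma>0$.*

*Proof.* **Part 1.** By Theorem 5.2, the continuous function $\operatorname{var}(x)^2+|u(x)-u_\infty|$ has time average tending to zero. By compactness it has a zero $x^*=(\rho^*,\sigma^*)$, which is unique by (R1). The function is bounded away from zero outside each neighborhood of $x^*$. This proves convergence in mean. In particular $\bar x_t\to x^*$, so $x^*$ is a Nash equilibrium by Theorem 5.2.

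We also have $S_t/(\eta t)\to Jx^*$. If $x^*$ has rank one, then (R2) says that the top eigenvalues of both components of $Jx^*$ are simple. Their eigenprojectors are $\rho^*$ and $\sigma^*$, so $x_t\to x^*$.

**Part 2: rank one.** Suppose $\rho^*$ has rank at least two; the case of $\sigma^*$ is symmetric. Let $G$ project onto an eigenvector of $\rho^*$ with eigenvalue $p\in(0,1)$. Then

$$Y=K_{\rho^*}G=p(G-\rho^*)$$

is nonzero, traceless and supported on the range of $\rho^*$. On that range, $\Phi(\sigma^*)$ acts as $u_\infty$. Hence $\langle\Phi^\dagger Y,\sigma^*\rangle=0$.

If $\operatorname{Var}_{\sigma^*}(\Phi^\dagger Y)$ were zero, we would have $\Phi^\dagger(Y)\sigma^*=0$. The profiles $(\rho^*+sY,\sigma^*)$ would then be stationary with equal utilities for all small $s$, contrary to (R1). So this variance is positive.

By (3) and (5),

$$\mu_t^2\ge\big\|K_{\sigma_t}^{1/2}\Phi^\dagger K_{\rho_{t+\iota}}G\big\|_2^2\ge\frac{\operatorname{Var}_{\sigma_t}(\Phi^\dagger K_{\rho_{t+\iota}}G)}{1+\|S_t^B\|}.$$

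By Part 1 and continuity, the numerator is bounded away from zero on a set of times of density one. Thus $\sum_{s<t}\mu_s=\Omega(\sqrt t)$. By Theorem 5.3, this happens only for a null set of initial scores.

**Part 2: local maximality.** By (R2) and compactness, there are finitely many rank-one equilibria. Fix one, $x^*$. Let $\lambda_1>\lambda_2\ge\cdots$ be the eigenvalues of $\Phi(\sigma^*)$. In its eigenbasis, let $L_A$ multiply the $(1,j)$ and $(j,1)$ entries of a matrix by $1/(\lambda_1-\lambda_j)$ for $j>1$, and set all other entries to zero. Define $L_B$ likewise, and put $L=L_A\oplus L_B$.

The range of $L$ is the tangent space to the rank-one profiles at $x^*$. For $y$ in this range, a displacement with tangent vector $L^{1/2}y$ changes the utility by

$$\tfrac12\langle y,(L^{1/2}JL^{1/2}-I)y\rangle+o(\|y\|_2^2).$$

The spectrum of $JL$ is real, since its nonzero eigenvalues are those of $L^{1/2}JL^{1/2}$. Let $\chi\ge0$ be its largest eigenvalue. By (R2), $\chi\ne1$.

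In an eigenbasis of a score $S$, the operator $K_{\Gamma(S)}$ multiplies off-diagonal entries by the divided differences $(p_i-p_j)/(s_i-s_j)$. It acts on the diagonal by $\operatorname{diag}(p)-pp^\top$. When the scores divided by $\eta t$ are near $Jx^*$, all $p_j$ with $j>1$ are exponentially small in $t$. Therefore

$$\eta t\,(K_\rho\oplus K_\sigma)\to L\qquad\text{as }t\to\infty\text{ and }S/(\eta t)\to Jx^*.\tag{6}$$

Consider two trajectories whose rescaled scores remain in a small closed ball around $Jx^*$ from a large time $t_0$ onward. By (6), the difference of their scores obeys

$$\Delta_{t+1}=\big(I+(JL+\mathcal E_t)/t\big)\Delta_t,$$

where $\sup_t\|\mathcal E_t\|$ can be made arbitrarily small by the choice of the ball and of $t_0$.

Let $\theta>0$ lie outside the spectrum of $JL$. The inertia theorem [15] provides a nonsingular self-adjoint $P$ such that $\langle v,P(JL-\theta)v\rangle\ge\|v\|_2^2$ for all $v$. The number of positive eigenvalues of $P$ equals the number of eigenvalues of $JL$ above $\theta$. Put $Q(v)=\langle v,Pv\rangle$. For a sufficiently small ball and large $t_0$, expansion gives

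$$Q(\Delta_{t+1})\ge(1+2\theta/t)\,Q(\Delta_t).\tag{7}$$

Suppose $\chi>1$, and choose $\theta\in(1,\chi)$. If $Q(\Delta_{t_0})>0$, then (7) forces growth of order at least $t^{2\theta}$, contradicting $\Delta_t=O(t)$. The closed set of time-$t_0$ scores whose trajectories remain in the ball thus meets each line in a fixed $Q$-positive direction at most once. It is a null set.

Each MMWU step is a local diffeomorphism. For alternating updates it is a composition of two shears, and for simultaneous updates its derivative $I+\eta JK$ is invertible because $\eta\|K^{1/2}JK^{1/2}\|<1$. Preimages of null sets are therefore null. Taking a union over $t_0$ shows that the basin of $x^*$ is null.

Almost every trajectory thus has a limit with $\chi<1$, which is a strict local maximizer among rank-one profiles. From any nearby profile, let Alice and then Bob best respond. These responses are unique, have rank one, and remain near $x^*$. Each strictly increases the utility unless it changes nothing. Hence $x^*$ is a strict local maximizer among all profiles.

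**Part 2: rate.** Choose $\theta\in(\chi,1)$, so that $-Q$ is positive definite. The sequence $\eta tJx^*$ satisfies (MMWU) up to exponentially small errors. Comparing $S_t$ with it in the norm $\sqrt{-Q}$, inequality (7) gives $S_t-\eta tJx^*=O(t^\theta)$. By (6), $x_t-x^*=O(t^{\theta-1})$. ∎

## 6 Non-Convergence of MMWU

In this section updates are simultaneous, $\eta\in(0,1]$, and $T=\eta t$.

### 6.1 Simulating an arbitrary game

Given a game $(U,V)$ on $\mathcal A\otimes\mathcal B$, add clocks as in Section 4 and set

$$R=-N_A-N_B+\tfrac\kappa2X_AX_B+\tfrac1{10}(N_AX_B+X_AN_B)+\varepsilon(N_BU+N_AV)+W,\tag{8}$$

where $\kappa=(1+\beta)/2$. The Hermitian operator $W$ acts only on $\mathcal A\otimes\mathcal B$. For simulation one takes $W=0$; a nonzero $W$ is needed in Section 6.2.

**Theorem 6.1.** *For every $(U,V)$ and $\delta\in(0,1)$, there are $\beta,\varepsilon,r\in(0,1)$ with the following property. Run simultaneous MMWU in (8), with $\eta\in(0,1]$, $\|W\|\le\varepsilon$ and $\|S_0^A\|,\|S_0^B\|\le r$. There are numbers $h_t\ge0$, with $h_0=0$, such that the quantities*

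$$\tau_t=\sum_{s<t}h_s,\qquad \hat H_t=\sum_{s<t}\big(h_s\Phi_U+\eta\Phi_W\big)(w'_s),\qquad \hat H'_t=\sum_{s<t}\big(h_s\Phi_V^\dagger+\eta\Phi_W^\dagger\big)(w_s)$$

*satisfy the following.*

1. *For all $t$, we have $\beta\tau_t/2\le th_t\le\delta(1+\tau_t)$. Moreover, $\tau_t\to\infty$ as $T\to\infty$, uniformly in $\eta,W,S_0$.*
2. *For all $t$, both $D(w_t\|\Gamma(\hat H_t))$ and $D(w'_t\|\Gamma(\hat H'_t))$ are at most $\delta(1+\tau_t)$.*
3. *Both clocks converge to $|0\rangle\langle0|$. Writing $\operatorname{gap}$ for the difference between the two largest eigenvalues, for large $t$ we have*

$$\operatorname{gap}(S_t^B)\ge\min\{\operatorname{gap}(\hat H'_t),T/2\}-\delta(1+\tau_t).$$

For $W=0$, the registers thus run an inexact MMWU in $(U,V)$ with step sizes $h_t$. On bounded intervals of $\tau$, Pinsker's and Grönwall's inequalities show that, as $\delta\to0$, they converge uniformly to continuous-time MMWU in $(U,V)$ started from the maximally mixed state. For large $\tau$, inequality (2) shows that each register is a $(\delta+o(1))$-best response to the other's weighted past play.

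*Proof.* We take $\beta\le1/5$, $r\le\beta$ and $\varepsilon$ small. Every estimate below holds for both players, uniformly in $\eta,W,S_0$ and small $\varepsilon$.

Up to a scalar, $S_t^A-S_0^A$ equals

$$\tilde S_t=-a_tN+b_tX+H_t+N\otimes P_t,$$

where

$$a_t=T-\frac\eta{10}\sum_{s<t}\xi'_s,\qquad b_t=\eta\sum_{s<t}\Big(\frac\kappa2\xi'_s+\frac{n'_s}{10}\Big),$$

$$H_t=\eta\sum_{s<t}\big(\varepsilon\Phi_U(\nu'_s)+\Phi_W(w'_s)\big),\qquad P_t=\varepsilon\eta\sum_{s<t}\Phi_V(w'_s).$$

Thus $a_t\in[0.9T,1.1T]$, $|b_t|\le0.4T$, and $H_t,P_t=O(\varepsilon T)$. In particular, $\|\tilde S_t\|\le2T$.

**Step 1: the clocks relax.** The top eigenvalue $\Lambda$ of $\tilde S_t$ lies between $-O(\varepsilon T)$ and $b_t^2/a_t+O(\varepsilon T)$. The clock-one component of (4) gives

$$(a_t+\Lambda-H_t-P_t)\psi_1=b_t\psi_0+O(1).\tag{9}$$

The operator on the left is at least $7T/8$. Hence $\|\psi_1\|_2\le8(|b_t|+C)/(7T)$ for a constant $C$. Since $|\xi_t|\le2\|\psi_1\|_2$, $n_t\le\|\psi_1\|_2$ and $\kappa\le0.6$,

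$$|b'_{t+1}-b'_t|\le\frac4{5t}(|b_t|+C).$$

Iterating this and its symmetric version from $t=\lceil1/\eta\rceil$ yields $b_t,b'_t=O(T^{4/5})$ for $T\ge1$. Therefore $\|\psi_1\|_2=O(T^{-1/5})$, so the clocks converge. It also follows that $a_t=T+O(T^{4/5})$.

When $b_t\ne0$, put $e_t=\varepsilon+T^{-1/5}+1/|b_t|$. Equation (9) improves to $\psi_1=(b_t/T)(\psi_0+O(e_t))$. For $e_t\le1$, we obtain

$$b'_{t+1}-b'_t=(\kappa+O(e_t))\frac{b_t}{t},\qquad \nu_t=\frac{b_t^2}{T^2}(w_t+O(e_t)).\tag{10}$$

**Step 2: the fields $b_t,b'_t$ become large.** First let $S_0=0$. Let $\varphi(y)$ be $F(\tilde S_t)$ with $b_t$ replaced by $y$. Conjugation by $Z$ on the clock shows that $\varphi$ is even. By (3), $\varphi''\ge(1-\varphi'^2)/(1+2T)$ for $|y|\le0.4T$. Hence, if $b_t\ge0$,

$$\xi_t=\varphi'(b_t)\ge\tanh\frac{b_t}{1+2T}.\tag{11}$$

By induction, both fields are nonnegative and nondecreasing. For $T\le1$ we have $n_t\ge e^{-4}/2$, so both fields are at least $e^{-4}/20$ once $T\ge1$. Summing (11) shows that they tend to infinity, uniformly as $T\to\infty$.

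Choose $L,T_0\ge1$ large and $\varepsilon$ small so that the $O(e_t)$ terms in (10) are at most $\beta/20$ when $T\ge T_0$ and $b_t\ge L$. Increase $T_0$ so that both fields exceed $L+1$ at $t_0=\lceil T_0/\eta\rceil$.

Since $\Gamma$ is 1-Lipschitz and $\|R\|\le3$, a perturbation of the initial scores grows by at most $e^{3T}$. For small $r$, independent of $\eta$, both fields therefore exceed $L$ at time $t_0$ for all allowed $S_0$. By (10), they increase thereafter.

**Step 3: the step sizes.** Put $m_t=(b_t+b'_t)/2$ and $d_t=b_t-b'_t$. For $t\ge t_0$, (10) gives

$$m_{t+1}=(1+k_t/t)m_t,\qquad |k_t-\kappa|\le\beta/20,$$

$$|d_{t+1}|\le|d_t|+\frac{\beta m_t}{10t}\le|d_t|+\frac\beta5(m_{t+1}-m_t).$$

We have $m_t\ge L\sqrt{t/t_0}$ and $|d_{t_0}|\le T_0+1$. Hence there is $T_1\ge\max\{T_0,10/\beta\}$, independent of $\eta$ and $\varepsilon$, such that $|d_t|\le\beta m_t$ for $t\ge t_1=\lceil T_1/\eta\rceil$. Require now that $\varepsilon(T_1+1)\le\beta$.

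Let $q_t=m_t^2/T$. For $t\ge t_1$,

$$\frac{q_{t+1}}{q_t}=1+\frac{2k_t-1+k_t^2/t}{t+1}\in\Big[1+\frac\beta{2t},\,1+\frac{2\beta}t\Big].\tag{12}$$

Also, $1/(T_1+1)\le q_{t_1}\le T_1+1$. Define $h_t=\varepsilon q_t/t$ for $t\ge t_1$, and $h_t=0$ before. Summing the increments in (12) gives

$$\beta\tau_t/2\le\varepsilon q_t\le2\beta(1+\tau_t).\tag{13}$$

Together with $q_t\ge q_{t_1}(t/t_1)^{\beta/2}$, this proves Part 1 whenever $2\beta\le\delta$.

By (10), $\varepsilon\eta\nu'_t=h_t(w'_t+O(\beta))$ for $t\ge t_1$. The earlier terms contribute $O(\beta)$ in total. Thus

$$H_t=\hat H_t+O(\beta(1+\tau_t)).\tag{14}$$

**Step 4: removing the clock.** Let $t\ge t_1$. Up to a scalar,

$$-a_tN+b_tX=-\sqrt{a_t^2+4b_t^2}\,N_t,$$

where $N_t$ is a rank-one clock projector with $\|N-N_t\|\le b_t/a_t$. Squaring $N=N_t+(N-N_t)$ gives $N\preceq2N_t+2b_t^2/a_t^2$. Consequently,

$$\pm N\otimes P_t\preceq O(\varepsilon T)N_t+O(\varepsilon q_t).$$

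Combining this with (13), (14) and $r\le\beta$, we find a scalar $\lambda_t$ and a number $\Delta_t=O(\beta(1+\tau_t))$ such that

$$\hat H_t-2TN_t-\Delta_t\ \preceq\ S_t^A-\lambda_t\ \preceq\ \hat H_t-\tfrac T2N_t+\Delta_t.\tag{15}$$

The lower bound gives $F(S_t^A)-\lambda_t\ge F(\hat H_t)-\Delta_t$. The upper bound, subadditivity of entropy, and (1) applied to the clock give

$$F(S_t^A)-\lambda_t\le\langle w_t,\hat H_t\rangle+\operatorname{Ent}(w_t)+\Delta_t+\log(1+e^{-T/2}).$$

Hence $D(w_t\|\Gamma(\hat H_t))\le2\Delta_t+e^{-T/2}=O(\beta(1+\tau_t))$.

For $t<t_1$, the score is within $O(\beta)$ of an operator on the clock alone. Then $w_t$ is within $O(\beta)$ of the maximally mixed state and $\hat H_t=O(\beta)$, so the same bound holds.

Finally, eigenvalue monotonicity in Bob's version of (15) gives the gap bound with error $2\Delta_t$. Taking $\beta$ to be a sufficiently small multiple of $\delta$ proves Parts 2 and 3. ∎

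### 6.2 A game in which no limit point is a Nash equilibrium

We now simulate a game in which the registers rotate forever. We then offer Alice an option that is profitable against Bob's present state but unprofitable against his average state. MMWU responds to the average, so it abandons this option.

**Theorem 6.2.** *There are a CIG on $\mathbb C^8\otimes\mathbb C^4$ and constants $c,r>0$ such that, for every $\eta\in(0,1]$ and all initial scores of norm at most $r$, simultaneous MMWU satisfies*

$$\liminf_{t\to\infty}\operatorname{exploitability}(x_t)\ge c.$$

*Proof.* **The game.** Besides the clock, each player has a qubit called the *dial*. Alice also has a *flag* qubit with projector $\Pi=|1\rangle\langle1|$.

Identify $\mathbb C$ with the Euclidean plane, write $z\cdot g$ for the real inner product, and put $\hat g=g/|g|$. On a dial, define

$$z=\langle Z\rangle+i\langle X\rangle,\qquad\Sigma(g)=(\operatorname{Re}g)Z+(\operatorname{Im}g)X.$$

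Then $\langle\Sigma(g)\rangle=z\cdot g$, and the state $\Gamma(\Sigma(g))$ has $z=\tanh(|g|)\hat g$, read as zero at $g=0$.

Let $\alpha=\arcsin(1/4)$. Let $U,V$ be the operators on the dials with payoffs

$$z\cdot(e^{i\alpha}z'+\zeta)\qquad\text{and}\qquad z'\cdot(e^{i\alpha}z+\zeta),$$

where $0<\zeta\le1/800$. In continuous-time MMWU started from zero, both scores equal $\Sigma(g(\tau))$, where

$$\dot g=e^{i\alpha}\tanh(|g|)\hat g+\zeta,\qquad g(0)=0.\tag{16}$$

As $\zeta\to0$, the function $g/\zeta$ converges on bounded intervals to the unbounded function $e^{-i\alpha}(\exp(e^{i\alpha}\tau)-1)$. Fix $\zeta$ so small that $|g|$ reaches $4\zeta$. From then on, its derivative is at least $\cos\alpha\tanh|g|-\zeta\ge\zeta$. Thus $|g|\to\infty$, and the same bound gives $|g(\tau)|\ge0.6\tau$ for large $\tau$.

Choose a large $\tau^*$, followed by a small $\delta$; the conditions on them below involve only $U,V$. Let $\beta,\varepsilon,r$ come from Theorem 6.1. Set $M=4e^{36\pi/\beta}$ and

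$$W=\gamma\,\Pi\otimes\Big(Z\otimes Z+X\otimes X-1+\frac1{4M}\Big),$$

where the Pauli operators act on the dials. Our game is (8).

Let $t^*$ be the first time with $\tau_t\ge\tau^*$, and put $\ell_t=\min\{\gamma T,41M\}$. By the uniform divergence in Theorem 6.1, we can fix $0<\gamma\le\varepsilon/3$ such that, for all allowed $\eta$ and $S_0$,

$$\gamma M\eta t^*\le1,\qquad4\ell_t\le\delta(1+\tau_t)\quad\text{for all }t.\tag{17}$$

Write $\bar z'_t=\frac1t\sum_{s<t}z'_s$. We prove by induction that

$$\gamma T>1\quad\Longrightarrow\quad|\bar z'_t|\le1-\frac1{2M}.\tag{18}$$

This is vacuous initially. Assume it through time $t$. Steps 1 and 2 then apply at every time up to $t$.

**Step 1: the flag has little effect.** Put $g_t=\sum_{s<t}h_s(e^{i\alpha}z'_s+\zeta)$, and define $g'_t$ symmetrically. With $f_s=\langle\Pi,\rho_s\rangle$,

$$\hat H_t=\Sigma(g_t)+\gamma T\,\Pi\otimes\Big(\Sigma(\bar z'_t)-1+\frac1{4M}\Big),\qquad\|\hat H'_t-\Sigma(g'_t)\|\le2\gamma\eta\sum_{s<t}f_s.$$

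The flag term of $\hat H_t$ is also the only term of $S_t^A-S_0^A$ that acts on the flag. If $\gamma T>1$, it is at most $-\gamma T\Pi/(4M)$ by (18). Inequality (4) then gives $\sqrt{f_t}\,\gamma T/(4M)\le5$. Thus

$$f_t\le\min\{1,(20M/(\gamma T))^2\},$$

which is also trivially true when $\gamma T\le1$. Comparison with an integral yields $\|\hat H'_t-\Sigma(g'_t)\|\le2\ell_t$.

Discarding Alice's flag and the flag term increases her relative entropy by at most $4\ell_t$. For $\gamma T\le1$, this follows from the Lipschitz bound and data processing. For $\gamma T>1$, the increase is at most $\log2$ by (1), since the flag term is negative semidefinite, $F(\hat H_t)\ge F(\Sigma(g_t))$, and the flag adds at most $\log2$ to the entropy.

By Theorem 6.1 and (17), the dial states $\omega_t,\omega'_t$ therefore satisfy

$$D\big(\omega_t\|\Gamma(\Sigma(g_t))\big),\ D\big(\omega'_t\|\Gamma(\Sigma(g'_t))\big)\le2\delta(1+\tau_t).\tag{19}$$

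**Step 2: the dials rotate.** Put $p_s=(g_s+g'_s)/2$ and $d_s=(g_s-g'_s)/2$. We claim that, for $t^*\le s\le t$,

$$|p_s|\ge\tau_s/2,\qquad|d_s|\le\tau_s/100.\tag{20}$$

By (19), Pinsker's inequality and $h_s\le\delta(1+\tau_s)$, the recursion up to $t^*$ is a perturbed Euler scheme for continuous-time MMWU. Its mesh and perturbation tend to zero with $\delta$. Grönwall's inequality shows that both $g_{t^*}$ and $g'_{t^*}$ are arbitrarily close to the solution of (16) at time $\tau_{t^*}$. This gives (20) at $t^*$.

Assume (20) at time $s$, and drop the time index. Then $|g|,|g'|\ge0.49\tau$. By (2) and (19),

$$|z-\hat g|^2\le2(1-z\cdot\hat g)\le\frac{2\log2+4\delta(1+\tau)}{0.49\tau}\le800^{-2},$$

provided $\tau^*$ is large and $\delta$ is small. The same holds for Bob. We may also assume $h/\tau\le1/(10s)$. Hence

$$g_{s+1}=g+h(e^{i\alpha}\hat g'+e),\qquad|e|\le1/400,$$

and symmetrically.

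We use the Dunkl–Williams inequality [5], which states that $|\hat a-\hat b|\le2|a-b|/(|a|+|b|)$ for nonzero vectors in Euclidean space. It shows that $k=(\hat g-\hat g')/2$ has $|k|\le|d|/|p|\le1/50$. Moreover $d\cdot k\ge0$, so $-d\cdot e^{i\alpha}k\le|d||k|/4$. Therefore

$$|d_{s+1}|^2\le10^{-4}(\tau^2+1.5h\tau+6h^2)\le10^{-4}(\tau+h)^2.$$

The same inequality puts $\hat g$ and $\hat g'$ within $0.04$ of $\hat p$. Thus $|z'-\hat p|\le0.05$, and

$$p_{s+1}=p+h(e^{i\alpha}\hat p+\tilde e),\qquad|\tilde e|\le0.05.$$

The radial increment is at least $0.9h$, which completes the proof of (20). The tangential increment lies in $[0.2h,0.3h]$, and $|p_{s+1}|\le(1+\zeta)\tau_{s+1}\le1.2\tau$. By Part 1 of Theorem 6.1,

$$\frac\beta{12s}\le\frac h{6\tau}\le\arg p_{s+1}-\arg p_s\le\frac h\tau\le\frac1s.\tag{21}$$

**Step 3: the average stays inside the disk.** Let $j=t+1$ and suppose $\gamma\eta j>1$. By (17), $j\ge Mt^*$. Between times $\lceil j/M\rceil$ and $j-1$, (21) shows that the argument of $p_s$ increases by at least

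$$\frac\beta{12}\log\frac M4=3\pi,$$

in steps of at most $M/j$.

For any unit vector $v$, the direction $\hat p_s$ therefore crosses a full half-circle on which $v\cdot\hat p_s\le0$. At least $j/M$ indices fall in this half-circle, and each has $v\cdot z'_s\le0.05$. Hence $v\cdot\bar z'_j\le1-1/(2M)$. This proves (18) at time $t+1$ and closes the induction.

**Step 4: a profitable deviation.** Both clocks converge to $|0\rangle\langle0|$ and $f_t\to0$, so $u(x_t)\to0$.

Steps 1 and 2 give $\operatorname{gap}(\hat H'_t)\ge0.98\tau_t-164M$. Part 1 of Theorem 6.1 gives $\tau_t=o(t)$, so Part 3 implies $\operatorname{gap}(S_t^B)\to\infty$. The matrix $S_t^B-S_0^B$ is real, because $R$ is a sum of tensor products of real symmetric matrices. Since $S_0^B$ is bounded and the gap diverges, $\sigma_t$ is within $o(1)$ of a real rank-one projector. As Bob's clock tends to $|0\rangle\langle0|$, it follows that $|z'_t|\to1$.

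Let Alice deviate to clock state $|0\rangle$, flag state $|1\rangle$, and the pure dial state in direction $z'_t$. Her payoff is

$$\gamma\Big(|z'_t|-1+\frac1{4M}\Big)+o(1)=\frac\gamma{4M}+o(1).$$

The theorem follows with $c=\gamma/(8M)$. ∎

## 7 Conclusion

The classical selection of pure equilibria by multiplicative weights carries over to two-player quantum CIGs. For admissible step sizes, almost every game and almost every initialization, MMWU is a decentralized algorithm that converges to a strict local optimum of the BSS problem. In exceptional games, the utility can increase while the players carry out the dynamics of a game with conflicting interests.

Several questions remain. Our rank-one guarantee excludes a null set of initializations, and we have not shown that the maximally mixed state avoids this set in almost every game. The volume argument uses a quadratic utility, so it does not cover general games with more than two players. Finally, the constant in Theorem 6.2 is extremely small. It would be interesting to know how large the limiting exploitability can be, and whether the failure already occurs with one qubit per player.
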